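# How many passes does sequential thresholding take? A transition at $p=\sqrt n$ in sparse model discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential thresholding least-squares (STLS) deletes small coefficients and refits until nothing changes. The statistical theory of ensemble model discovery replaces this loop by its first pass. We ask how many passes the loop really takes, for a Gaussian design with $n$ samples, $p=n^{\alpha+o(1)}$ candidate terms, and a threshold of a fixed number of standard errors. For $\alpha<1/2$ the number of passes is bounded, and for $\alpha<1/3$ it is one. For $1/2<\alpha<1$ it grows polynomially, although the Gram matrix tends to the identity. For $1/2<\alpha<3/4$ we obtain the sharp exponents: STLS makes $(p/\sqrt n)^{1+o(1)}$ passes, and about $p^2/(nt)$ terms remain to be deleted after pass $t$. The proof represents the coefficients as killed random walks whose clock is advanced by the deletions themselves.

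## 1 Introduction

The sparse identification of nonlinear dynamics (SINDy) [1] selects the terms of a differential equation by STLS, and its ensemble version [2] repeats the selection on resampled data. Gao, Fasel, Brunton and Kutz [3] studied this ensemble statistically. Their estimator thresholds the least-squares fit and refits on the surviving terms, and they charge $O(np^2)$ operations to each replicate. The full algorithm continues, because each refit can push further coefficients below the threshold. This paper asks how long that continuation lasts on typical data.

Zhang and Schaeffer [4] proved that STLS stops within $p$ passes and gave an example attaining the bound. In practice it is regarded as fast, and the original implementation uses ten passes [1]. We know of no result on its stopping time for noisy random data. On a nearly orthogonal design, one might expect the deletions to decay geometrically and to end after $O(\log p)$ passes.

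This expectation fails once $p$ is polynomially larger than $\sqrt n$. Let $T$ be the number of passes that delete at least one term.

| Library size $p=n^{\alpha+o(1)}$ | Number of passes |
|---|---|
| $0<\alpha<1/3$ | $T=1$ |
| $1/3<\alpha<1/2$ | $2\le T=O(1)$ |
| $1/2<\alpha<3/4$ | $T=n^{\alpha-1/2+o(1)}$ |
| $3/4\le\alpha<1$ | $T\ge n^{1-\alpha-o(1)}$ |

We make three contributions.

1. We represent the whole STLS trajectory, however long, as a system of Gaussian walks with small drift (Lemma 3.1).
2. We find the size of each fixed pass, which shows when a single pass is the whole algorithm (Theorem 4.1).
3. We prove that the later passes form a polynomially long cascade, and we find its length and decay rate for $\alpha<3/4$ (Theorem 4.2). This is the main result.

Section 2 reviews earlier work and Section 3 sets up the representation. Section 4 states the theorems and Section 5 applies them to ensembles. Proofs are in the appendices.

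## 2 Background

### 2.1 Sequential thresholding in model discovery

SINDy regresses measured derivatives on a library of candidate functions. As in [3], we treat this as a linear model whose design matrix is the library. Consistency results such as [5] concern the limit of the estimate as data accumulate. Guarantees for hard thresholding pursuit [6] and backward regression [7] concern sparse recovery by related algorithms. Our question is different: it concerns the decisions made on coefficients that lie near the threshold.

### 2.2 Conditioning, overshoots, and self-driven diffusion

Revealing a Gaussian matrix one iteration at a time is the method of Bolthausen [8] and of Bayati and Montanari [9]. For nested least-squares fits, we carry it out with classical Wishart identities [10]. The importance of overshoots at a boundary monitored in discrete time is familiar from Siegmund's corrected diffusion approximation [11].

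The closest precedent for the cascade comes from physics. In the Hébraud–Lequeux model of amorphous solids [12], stresses diffuse at a rate proportional to the rate at which sites yield. Sollich, Olivier and Bresch [13] found by asymptotic analysis that this rate decays as $t^{-2}$ during aging. Our exponent agrees with theirs. Their analysis concerns a deterministic equation in continuous time, and our proofs do not use it.

## 3 Sequential thresholding as a killed random walk

Consider $y=X\beta+\sigma\xi$ with a threshold $\lambda$, under the following assumptions.

**(A.1)** $X\in\mathbb R^{n\times p}$ has independent $N(0,1/n)$ entries, $\xi\sim N(0,I_n)$ is independent of $X$, and $\sigma,\lambda>0$ are fixed.

**(A.2)** $\beta$ is deterministic and has at least $c_0p$ zero entries, for a fixed $c_0>0$. Its other entries are arbitrary.

**(A.3)** $p=n^{\alpha+o(1)}$ with $0<\alpha<1$.

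The least-squares standard errors are $\sigma(1+o(1))$, so $\lambda$ corresponds to the threshold of [3] at a fixed tail level. By rescaling, we take $\lambda=1$.

Let $S_0=\{1,\dots,p\}$, and let $b_t$ be the least-squares fit supported on $S_t$. Pass $t+1$ sets

$$D_{t+1}=\{j\in S_t:|b_{t,j}|\le1\},\qquad S_{t+1}=S_t\setminus D_{t+1}.$$

Write $N_t=|D_t|$, $T=\max\{t:N_t>0\}$, $\kappa=p/n$ and $L=\log n$. "With high probability" means with probability tending to one.

### 3.1 The law of a refit

**Lemma 3.1.** *The trajectory can be realized so that $b_0=\beta+\sqrt{h_0}\,g_0$ and*

$$b_{t,j}=b_{t-1,j}+\sqrt{h_t}\,(g_{t,j}+a_{t,j}),\qquad 1\le t\le T,\quad j\in S_t .$$

*Given the past and $(h_t,a_t)$, the $g_{t,j}$ are independent standard normal variables. With high probability, $h_0=\sigma^2(1+o(1))$ and, for all $1\le t\le T$,*

$$h_t=\frac{1+O(\kappa L+L/\sqrt n)}{n}\sum_{j\in D_t}b_{t-1,j}^2,\qquad \max_j|a_{t,j}|\le C\theta_t\sqrt L,\qquad \theta_t^2:=\frac{t+LN_t}{n}.$$

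*Moreover, for every $t\ge0$ and every interval $I$,*

$$\mathbb E\,\#\{j\in S_t:b_{t,j}\in I\}\le p|I|/\sigma. \tag{1}$$

### 3.2 The effect of one pass

For $j\in S_t$, let $x_{t,j}=|b_{t,j}|-1$. A term $j\in D_{t+1}$ has *overshoot* $o_j=-x_{t,j}\ge0$. For $t<T$, let $\mu_t$ put mass $h_{t+1}/N_{t+1}$ at each of these overshoots, so that its total mass is $h_{t+1}$. Set $h_{T+1}=0$.

With $\varphi_v$ denoting the $N(0,v)$ density, define

$$\rho_t=\frac1n\sum_{j\in S_t}\varphi_{h_t}(x_{t-1,j}),\qquad \ell_t=\frac1n\sum_{j\in S_t}\int_0^{h_t}\varphi_v(x_{t-1,j})\,dv,$$

$$O_t=\int o\,\mu_t(do),\qquad \eta_t=\min\{1,h_t/h_{t-1}\}.$$

Here $\rho_t$ is the predicted density of coefficients at the threshold, and $\ell_t$ is their predicted local time there.

**Lemma 3.2.** *With high probability, $N_1\asymp p$, $h_1\asymp\kappa$, and the following hold for all $1\le t\le T$.*

*(a) Each coefficient in $S_t$ moves by at most $2L\sqrt{h_t}$ in refit $t$, and*
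$$nh_{t+1}=N_{t+1}\big(1+O(L\sqrt{h_t}+\kappa L+L/\sqrt n)\big).$$

*(b) Suppose $nh_t\sqrt{\eta_t}\ge L^2$. Then at least $cnh_t\sqrt{\eta_t}$ terms of $S_t$ have $x_{t-1,j}\le\sqrt{h_t}$, and at least $cnh_t\sqrt{\eta_t}$ terms of $D_{t+1}$ have overshoot in $[\sqrt{h_t},2\sqrt{h_t}]$.*

*(c) If $t<T$, then $O_t\le0.6\,\ell_t+L^3\sqrt{h_t}/n$ and $\int o^2\,d\mu_t\le C\sqrt{h_t}\,\ell_t+L^4h_t/n$.*

*(d) If $t<T$, then $\rho_t\le CL^2h_{t+1}/\sqrt{h_t}$.*

*(e) For $n^{-10}\le v\le1$,*
$$\sum_{j\in D_{t+1}}\varphi_v(x_{t,j})\le2\sum_{j\in S_{t+1}}\varphi_v(x_{t,j})+CL/\sqrt v.$$

In particular, $N_t/(2n)\le h_t\le2N_t/n$ for $2\le t\le T$. Each deletion thus advances the clock of the surviving walks by about $1/n$.

## 4 The number of passes

### 4.1 The early passes

**Theorem 4.1.** *Assume (A.1)–(A.3), fix $t\ge1$, and put $e_t=2\alpha-1+(1-\alpha)2^{1-t}$. With high probability, $N_t=n^{e_t+o(1)}$ if $e_t>0$, and $N_t=0$ if $e_t<0$. Hence $T$ is bounded with high probability when $\alpha<1/2$, and*

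$$T=\Big\lceil\log_2\frac{1-\alpha}{1-2\alpha}\Big\rceil$$

*whenever this logarithm is not an integer.*

The one-pass estimator therefore equals the converged one for $\alpha<1/3$, and differs from it in polynomially many terms for $\alpha>1/3$. For $\alpha>1/2$ the exponents $e_t$ decrease to $2\alpha-1>0$, so no analysis of a fixed number of passes reaches the end of the algorithm.

### 4.2 The slow cascade

Let $\bar N_t=\sum_{s>t}N_s$ be the number of terms that survive $t$ passes but are eventually deleted.

**Theorem 4.2.** *Assume (A.1)–(A.3) with $1/2<\alpha<1$, and fix $\varepsilon>0$. There is a constant $t_\varepsilon$ such that the following hold with high probability.*

*(i) $T\ge n^{-\varepsilon}\min\{p/\sqrt n,\ n/p\}$.*

*(ii) If $\alpha<3/4$, then*
$$n^{-\varepsilon}\frac p{\sqrt n}\le T\le n^{\varepsilon}\frac p{\sqrt n}.$$

*(iii) If $\alpha<3/4$, then simultaneously for all $t_\varepsilon\le t\le n^{-\varepsilon}p/\sqrt n$,*
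$$n^{-\varepsilon}\frac{p^2}{nt}\le\bar N_t\le n^{\varepsilon}\frac{p^2}{nt}.$$

Here is the idea behind the proof, which is given in Appendix E. A refit of variance $h$ deletes about $n\rho\sqrt h$ terms, so the next variance is about $\rho\sqrt h$. This drives $\sqrt h$ towards the boundary density $\rho$.

Let $u$ be the clock time remaining. A balance between surviving and deleted coefficients forces $\rho$ to vanish linearly, with $\rho\approx u/\kappa$. Geometric convergence would instead require $\rho\asymp\sqrt u$. Each pass therefore reduces $u$ by about $u^2/\kappa^2$, which gives $u\approx\kappa^2/t$. The cascade ends when $h\approx1/n$, at $t\approx\kappa\sqrt n$.

The main difficulty is to exclude geometric convergence. We do this through a bound on a weighted sum of all the overshoots, equation (15).

## 5 The cost of an ensemble

A subsample containing a fixed fraction of the rows, drawn without replacement, satisfies (A.1)–(A.3) after rescaling. Both theorems therefore apply to each such replicate. By Markov's inequality, their conclusions hold with high probability for all but a vanishing fraction of the replicates, whatever the ensemble size.

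**Remark 1.** For $1/2<\alpha<3/4$, order $p$ terms survive all passes. Refitting from scratch by a standard dense solver then costs $np^2(p/\sqrt n)^{1+o(1)}$ operations per replicate. The $O(np^2)$ cost in [3] can still be achieved for the converged algorithm by updating the inverse Gram matrix after each deletion. Stopping after a fixed number of passes changes the estimator, leaving at least $n^{2\alpha-1-o(1)}$ extra terms.

## 6 Conclusion and discussion

On a nearly orthogonal Gaussian design, the stopping time of STLS changes from bounded to polynomial at $p=\sqrt n$. The slowdown needs no ill-conditioning and no special signal. It occurs even when $\beta=0$.

The upper bound is not proved for $\alpha\ge3/4$, where our estimate of the drift exceeds the sampling fluctuations. We conjecture that $T=(p/\sqrt n)^{1+o(1)}$ throughout $1/2<\alpha<1$. We also do not determine $T$ when $\alpha=1/2$ or $p\asymp n$. Correlated libraries and thresholds that grow with $n$ are outside our analysis.

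## Appendix A. Notation and standard facts

Constants $c,C>0$ may depend on the fixed parameters and may change from line to line. A quantity is *polynomially small* if it is $O(n^{-c})$. It is *negligible* if it is smaller than every power of $1/n$, and we omit negligible additive terms. The letter $g$ denotes a standard normal variable or vector.

**(F1)** The singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-x,\ \sqrt m+\sqrt k+x]$, except with probability $2e^{-x^2/2}$ [14].

**(F2)** By Bernstein's inequality, a sum $\Sigma$ of independent variables in $[0,m]$ satisfies $|\Sigma-\mathbb E\Sigma|\le0.1\,\mathbb E\Sigma+CmL$, except with probability $n^{-C'}$. Any $C'$ can be obtained by increasing $C$.

**(F3)** Let a martingale start at zero and have increments bounded by $m$. The probability that its absolute value reaches $x$ while its predictable variance is at most $V$ is at most $2e^{-x^2/(2V+2mx)}$ [15].

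**(F4)** The heat equation gives
$$\int_0^v\varphi_s(x)\,ds=\mathbb E|x+\sqrt v g|-|x|=2\,\mathbb E(|x|+\sqrt v g)^-.$$

## Appendix B. Proof of Lemma 3.1

Let $A=[\xi/\sqrt n,\ X]$, with columns indexed by $0,\dots,p$. Put $W=A^\top A$ and $w_t=(\sigma\sqrt n,\ \beta-b_t)$. The residual is $Aw_t$, so the normal equations read $(Ww_t)_{S_t}=0$.

Fix $S\subset\{1,\dots,p\}$ with complement $K$ in $\{0,\dots,p\}$, and let $\Gamma^S=W_{SS}^{-1}W_{SK}$. By [10, Theorem 3.2.10], the pair $(W_{SS},\Gamma^S)$ is independent of the Schur complement $W_{KK}-W_{KS}\Gamma^S$. Given $W_{SS}$, the columns of $\Gamma^S$ are independent $N(0,(nW_{SS})^{-1})$.

For any fit whose support contains $S$,

$$w_S=-\Gamma^Sw_K, \tag{2}$$

and $w_K$ is a function of the Schur complement.

To *protect* $S$ means to run STLS without ever deleting a member of $S$. The $K$-coordinates of the protected run are independent of $(W_{SS},\Gamma^S)$. The protected run agrees with the true run as long as $S\subset S_t$.

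**The transition.** The sets $S_1,\dots,S_t$ are functions of $b_0,\dots,b_{t-1}$. It therefore suffices to find the conditional law of $b_t$ for deterministic nested sets.

Take $S=S_t$. The vector $d=(w_t-w_{t-1})_K$ is known from the past: it equals $b_{t-1}$ on $D_t$ and zero elsewhere. Let the $r\le t$ columns of $F$ be an orthonormal basis of the span of $w_{0,K},\dots,w_{t-1,K}$. Write $d=FF^\top d+\omega e$, where $e$ is a unit vector orthogonal to $F$, and put $B=-\Gamma^SF$.

Given the $K$-coordinates of the past, its $S$-coordinates carry the same information as $B$. Given $\Omega=nW_{SS}$, the columns of $B$ and the vector $\Gamma^Se$ are independent $N(0,\Omega^{-1})$. Since $\Omega\sim\mathrm{Wishart}(n,I)$, multiplying densities gives

$$\Omega\mid B\sim\mathrm{Wishart}\big(n+r,\ (I+BB^\top)^{-1}\big).$$

Thus $\Gamma^Se$ has conditional density proportional to $(1+x^\top(I+BB^\top)^{-1}x)^{-(n+r+1)/2}$. This is the law of $(g+Bg')/\chi$, where $g,g'$ are standard normal vectors, $\chi^2\sim\chi^2_{n+r+1-|S|}$, and the three are independent. By (2), the asserted representation holds with

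$$h_t=\omega^2/\chi^2,\qquad a_t=Bg'-BF^\top d/\sqrt{h_t}.$$

The same computation with $r=0$ gives $h_0=\sigma^2n/\chi^2_{n+1-p}$.

**The estimates.** By (F1), the eigenvalues of $W$ lie in $[1/2,2]$ with high probability. Then (2) gives $|w|\le5|w_K|$ for every $w\in\mathcal V_t:=\mathrm{span}(w_0,\dots,w_{t-1})$.

Protect a fixed nonempty set $D$. The span of the remaining coordinates of the first $t$ fits has dimension at most $t$ and is independent of $(W_{DD},\Gamma^D)$. Apply (F1) to $(nW_{DD})^{1/2}\Gamma^D$ on this span, with $x=C\sqrt{|D|L}$. A union bound over $D$ and $t$ gives

$$|w_D|^2\le C\,\frac{t+|D|L}{n}\,|w|^2\qquad\text{for all }D\subset S_{t-1},\ w\in\mathcal V_t. \tag{3}$$

Taking singletons shows that each row of $B$ has norm at most $C\theta_t$. Hence $\max_j|(Bg')_j|\le C\theta_t\sqrt L$ for all $t$, with high probability.

Now let $w\in\mathcal V_t$ satisfy $w_K=FF^\top d$, so that $w_S=BF^\top d$. By (3),

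$$|w_K|^2=\langle w_K,d\rangle\le|w_{D_t}|\,|d|\le C\theta_t|w_K|\,|d|.$$

Therefore $|w|\le C\theta_t|d|$ and $\omega^2=(1-O(\theta_t^2))|d|^2$. Since $\theta_t^2\le2\kappa L$ and $\chi^2=n(1+O(\kappa+L/\sqrt n))$, the formula for $h_t$ follows.

Finally, protect a single index $j$. The coordinates of this $w$ other than $j$ are independent of $(W_{jj},\Gamma^{\{j\}})$. A Gaussian tail bound in (2), with a union bound over $j$ and $t$, gives

$$|w_j|\le C\sqrt{L/n}\,|w|\le C\theta_t\sqrt{Lh_t}\qquad(j\in S_t).$$

This completes the bound on $a_t$.

In the same protected run, $b_{t,j}$ is conditionally Gaussian with variance at least $\sigma^2/W_{jj}$, because $w_{t,0}=\sigma\sqrt n$. Its density is at most $\mathbb E\sqrt{W_{jj}}/\sigma\le1/\sigma$, which proves (1). ∎

## Appendix C. Proof of Lemma 3.2

Given $h_0$, at least $c_0p$ coordinates of $b_0$ are independent $N(0,h_0)$. This gives $N_1\asymp p$ and $h_1\asymp\kappa$.

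For $t\ge1$, we have $h_t\le2\kappa$, the drifts are polynomially small, and all $|g_{t,j}|\le L$ except with negligible probability. This proves the bound on the moves. Deleted coefficients then have magnitude $1-O(L\sqrt{h_t})$, and Lemma 3.1 gives (a).

No surviving coefficient changes sign. After absorbing signs into $g$ and $a$,

$$x_{t,j}=x_{t-1,j}+\sqrt{h_t}(g_{t,j}+a_{t,j}),\qquad x_{t-1,j}>0.$$

On $|g|\le L$, the drift changes the Gaussian density by a factor $1+o(1)$. Below we truncate to this range and apply (F2) conditionally at each step, with a union bound over steps.

**(b)** For $u\ge-1$ and $0<r\le1$,

$$\mathbb P(0<u+g\le r)\ge e^{-3/2}r\varphi_1(u)\ge cr\,\mathbb P(u+g\le0).$$

For $t\ge2$, it follows that at least $crN_t-CL$ terms have $0<x_{t-1,j}\le r\sqrt{h_{t-1}}$, simultaneously for all dyadic $r\in[1/n,1]$. The same holds for $t=1$ by (A.2).

Choose the dyadic $r\in(\sqrt{\eta_t}/2,\sqrt{\eta_t}]$ to obtain the first claim. Each of these terms has conditional probability at least $c$ of being deleted with overshoot in $[\sqrt{h_t},2\sqrt{h_t}]$. This gives the second claim.

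**(c)** By (F4), the conditional mean of $\sum_{j\in D_{t+1}}o_j$ is $(1/2+o(1))n\ell_t$. Also, $\mathbb E[((u+g)^-)^2]\le C\,\mathbb E(u+g)^-$ for $u\ge0$. Apply (F2) with $o_j\le2L\sqrt{h_t}$, and use (a) to pass to $\mu_t$.

**(d)** For $0\le u\le L$, we have $\varphi_1(u)\le CL\,\mathbb P(g>u)$, and larger $u$ contribute negligibly. Hence $n\sqrt{h_t}\rho_t\le CL(N_{t+1}+L)$. Since $N_{t+1}\ge1$, the claim follows from (a).

**(e)** A Gaussian density with positive mean is at least as large at $x>0$ as at $-x$. The conditional mean of the left sum is therefore at most $1+o(1)$ times that of the sum on the right. Apply (F2) on a polynomially fine grid of $v$. Derivatives in $v$ are polynomially bounded, so the inequality extends to all $v$. ∎

## Appendix D. Proof of Theorem 4.1

Put $H_t=\kappa^{2-2^{1-t}}$, so that $H_{t+1}=\kappa\sqrt{H_t}$ and $nH_t=n^{e_t+o(1)}$. For each fixed $t$, we claim that with high probability

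$$N_t\le L^5nH_t,\qquad h_t\le L^5H_t, \tag{4}$$

where $h_t=0$ after termination.

This holds for $t=1$. If it holds for $t$, every member of $D_{t+1}$ has $0<x_{t-1,j}\le2L^{7/2}\sqrt{H_t}$. By (1) and Markov's inequality, there are at most $L^{9/2}p\sqrt{H_t}$ such terms with high probability. This proves (4) for $t+1$. In particular, $N_t=0$ when $e_t<0$.

In the other direction, Lemma 3.2(a) and (b) give a constant $c_1\in(0,1)$ such that

$$h_{t+1}\ge c_1h_t\sqrt{\eta_t},\qquad \eta_{t+1}\ge c_1\sqrt{\eta_t}\qquad\text{whenever }nh_t\sqrt{\eta_t}\ge L^2. \tag{5}$$

Decrease $c_1$ so that $\eta_1\ge c_1^2\kappa$. Induction gives

$$\eta_t\ge c_1^2\kappa^{2^{1-t}},\qquad h_t\ge h_0\prod_{s\le t}\eta_s\ge c\,c_1^{2t}H_t, \tag{6}$$

as long as $c_1^{2t}nH_t\ge L^3$. This covers every fixed $t$ with $e_t>0$. Solving $e_t>0$ gives the formula for $T$. ∎

## Appendix E. Proof of Theorem 4.2

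### E.1 The clock

Fix $t_0\ge2$ so large that $H:=H_{t_0}\le n^{\varepsilon/2}\kappa^2$. If $\alpha<3/4$, also require that $H\sqrt n$ be polynomially small. Define

$$T_0=\lceil\sqrt{nH}\,e^{\sqrt L}\rceil,\qquad T_1=\min(T,T_0),\qquad \delta=L^4n^{-1/2}+He^{2\sqrt L}.$$

Both $\delta/\kappa$ and $\kappa/\sqrt H$ are polynomially small. By (4) and (6), $cH\le h_{t_0}\le L^5H$.

Define the clock by $\tau_{t_0}=0$ and $\tau_t-\tau_{t-1}=h_t$ for $t\ge t_0$. We first show that $\tau_{T_1}\le H$ with high probability.

Suppose $t\le T_1$ and $\tau_t\le H$. Then

$$\sum_{s=t_0}^t\theta_s^2\le T_0^2/n+CL^6H\le CHe^{2\sqrt L}. \tag{7}$$

During refits $t_0,\dots,t$, each surviving coefficient moves by at most $L^4\sqrt H$ in total. Indeed, its Gaussian part has predictable variance at most $2L^5H$, so the exponential martingale bound applies. Its drift is $o(\sqrt H)$ by (7) and Cauchy–Schwarz.

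By (1), with high probability at most $L^5p\sqrt H$ terms of $S_{t_0}$ have $x_{t_0-1,j}\le L^4\sqrt H$. Only these terms can be deleted in passes $t_0+1,\dots,t+1$. Thus $\tau_{t+1}\le2L^5\kappa\sqrt H<H$, which closes the induction.

### E.2 A balance identity

For $\tau>\tau_t$ and a depth $z\in[0,1]$ below the threshold, put

$$Y_t(\tau,z)=\frac1n\sum_{j\in S_{t+1}}\varphi_{\tau-\tau_t}(x_{t,j}+z),\qquad G_t(\tau,z)=\int\varphi_{\tau-\tau_t}(z-o)\,\mu_t(do).$$

These are the densities that the surviving and the newly deleted coefficients would have at time $\tau$ if they diffused freely. Note that $Y_t(\tau,z)\le Y_t(\tau,0)$.

Let $P=Y_{t_0-1}$. Terms with $x_{t_0-1,j}>L^4\sqrt H$ contribute negligibly to $P$. The count in E.1 therefore gives, for $0\le\tau\le H$,

$$P\le CL^5\kappa,\qquad|\partial_zP|=o(1),\qquad|\partial_\tau P|=o(H^{-1/2}). \tag{8}$$

**Lemma E.1.** *With high probability, for all $t_0\le t<T_1$, $\tau\in[\tau_t+n^{-10},\tau_{t+1}]$ and $z\in[0,1]$,*

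$$\Big|Y_t+\sum_{s=t_0}^tG_s-P\Big|(\tau,z)\le\frac{Y_t(\tau,0)}{10}+\delta\Big(1+\frac1{\sqrt{n(\tau-\tau_t)}}\Big). \tag{9}$$

*Proof.* At first, give each atom of $\mu_s$ mass $1/n$. Write $E_t$ for the expression inside the absolute value, with $E_{t_0-1}=0$, and put $v_s=\tau-\tau_s$. Then

$$E_s-E_{s-1}=\frac1n\sum_{j\in S_s}\big[\varphi_{v_s}(x_{s,j}+z)-\varphi_{v_{s-1}}(x_{s-1,j}+z)\big].$$

We will use $\sum_{s=t_0}^t h_s/v_{s-1}\le\log(v_{t_0-1}/v_t)\le CL$.

Set $E^*=\max_{s\le t}|E_s(\tau,0)|$ and $Z=(Y_t+G_t)(\tau,0)$. For $t_0\le s\le t$,

$$Y_{s-1}(\tau,0)\le\sqrt H+E^*,\qquad Y_{s-1}(\tau,0)\le Z+C\sqrt{v_s}+2E^*. \tag{10}$$

The first bound follows from (8). For the second, subtract $E_{s-1}$ from $E_t$ and use

$$\sum_{s\le k<t}G_k\le C\sum_{s\le k<t}h_{k+1}v_k^{-1/2}\le C\sqrt{v_s}.$$

*Drift.* The conditional mean of $\varphi_{v_s}(x_{s,j}+z)$ is $\varphi_{v_{s-1}}(x_{s-1,j}+z+\sqrt{h_s}a_{s,j})$. Arguments exceeding $L\sqrt{v_{s-1}}$ contribute negligibly. The conditional mean of $E_s-E_{s-1}$ is therefore at most

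$$CL^{3/2}\theta_s\sqrt{h_s/v_{s-1}}\;Y_{s-1}(\tau,0)$$

in absolute value. By (7), (10) and Cauchy–Schwarz, these bounds sum to at most $CL^2e^{\sqrt L}\sqrt H(\sqrt H+E^*)$.

*Fluctuation.* We have $\varphi_v^2\le v^{-1/2}\varphi_v$ and $(\varphi_v')^2\le Cv^{-3/2}\varphi_v$. Bound each variance both by its second moment and by the Gaussian Poincaré inequality. Since $\min(1,h_s/v_s)\le2h_s/v_{s-1}$, the total predictable variance is at most

$$\frac Cn\sum_{s=t_0}^t\frac{h_s}{v_{s-1}}\frac{Y_{s-1}(\tau,0)}{\sqrt{v_s}}\le\frac{CL}n\Big(1+\frac{Z+E^*}{\sqrt{v_t}}\Big)=:V.$$

Reveal the $g_{s,j}$ one at a time. The martingale increments are at most $1/(n\sqrt{v_t})$.

Apply (F3) with a union bound over dyadic values of $V$ and $v_t$, and over a polynomially fine deterministic grid of $(\tau,z)$. Stopping before $v_s$ falls below a given level is allowed, because $h_s$ is revealed before $g_s$. Polynomial derivative bounds extend the result off the grid. The martingale part, up to any index $s\le t$, is thus at most $C\sqrt{LV}+CL/(n\sqrt{v_t})$.

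*Conclusion.* By the arithmetic–geometric mean inequality, for all $s\le t$,

$$|E_s(\tau,z)|\le\frac{Z+E^*}L+\frac{CL}{\sqrt n}+\frac{CL^3}{n\sqrt{v_t}}+CL^2e^{\sqrt L}\sqrt H(\sqrt H+E^*).$$

Take $z=0$ and maximize over $s$ to absorb $E^*$. Lemma 3.2(e) gives $Z\le3Y_t(\tau,0)+CL/(n\sqrt{v_t})$. Substituting back shows that $|E_t(\tau,z)|$ is $o(1)$ times the right side of (9).

Restoring the true masses multiplies each $G_s$ by $1+O(L^4\sqrt H)$, by Lemma 3.2(a). Since $\sum_sG_s\le\sqrt H+|E_t|$, this preserves (9). ∎

The rest of the proof is deterministic.

### E.3 Integrating the identity

For $\tau\in(\tau_t,\tau_{t+1}]$, write $\varrho(\tau)=Y_t(\tau,0)$. Then $\varrho(\tau_t)=\rho_t$ and $\int_{\tau_{t-1}}^{\tau_t}\varrho=\ell_t$.

We compare the deletions at time $\tau_s$ with deletions of the same total mass, made without overshoot and spread evenly over the next step. Define

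$$q_s(\tau)=\int_{\tau_s}^{\min(\tau,\tau_{s+1})}\varphi_{\tau-\tau'}(0)\,d\tau'-G_s(\tau,0),$$

$$M_t(\tau)=P(\tau,0)-\sqrt{2\tau/\pi}+\sum_{t_0\le s<t}q_s(\tau).$$

Since $\int_0^\tau\varphi_v(0)\,dv=\sqrt{2\tau/\pi}$, inequality (9) at $z=0$ bounds $|\varrho-M_{t+1}|$ on $(\tau_t,\tau_{t+1}]$.

For $\tau\ge\tau_{s+1}$, the mass of $\mu_s$ equals the length of the integration interval. Hence

$$q_s(\tau)=\int_{\tau_s}^{\tau_{s+1}}[\varphi_{\tau-\tau'}(0)-\varphi_{\tau-\tau_s}(0)]\,d\tau'+\int\frac{1-e^{-o^2/(2(\tau-\tau_s))}}{\sqrt{2\pi(\tau-\tau_s)}}\,\mu_s(do).$$

Both terms are nonnegative and decreasing in $\tau$. Put $J_s=h_{s+1}^2+\int o^2\,d\mu_s$. For $\tau\ge\tau_{s+1}$,

$$\int_{\tau_s}^{\tau}q_s\le O_s,\qquad\int_\tau^\infty q_s\le\frac{CJ_s}{\sqrt{\tau-\tau_s}},\qquad|q_s'(\tau)|\le\frac{CJ_s}{(\tau-\tau_{s+1})^{5/2}}. \tag{11}$$

The first bound follows from (F4) and $\mathbb E|o+\sqrt vg|\ge\mathbb E|\sqrt vg|$. The other two follow by integrating and differentiating the preceding display.

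Now integrate (9) over $[\tau_t,\tau_k]$, where $t_0<t<k\le T_1$. Each step has length at least $1/(2n)$, so the $\delta$ terms contribute at most $C\delta(\tau_k-\tau_t)$. The omitted intervals of length $n^{-10}$ contribute $O(n^{-5})$ each, which is smaller. By (11),

$$0.9\sum_{t<s\le k}\ell_s\le\int_{\tau_t}^{\tau_k}M_t+\sum_{t\le s<k}O_s+C\delta(\tau_k-\tau_t).$$

Lemma 3.2(c) gives $O_s\le0.6\,\ell_s+\delta h_s$. Therefore

$$0.3\sum_{t<s\le k}\ell_s\le O_t+\int_{\tau_t}^{\tau_k}M_t+C\delta(\tau_k-\tau_t). \tag{12}$$

Evaluating (9) at the end of step $t$, and using Lemma 3.2(d), also gives

$$M_t(\tau_t)\le CL^2h_{t+1}/\sqrt{h_t}+C\delta\qquad(t_0<t<T_1). \tag{13}$$

### E.4 The upper bounds

Assume $\alpha<3/4$, so that $\delta\le2L^4/\sqrt n$. In this subsection, put $u_t=\tau_{T_1}-\tau_t$.

By (8) and the monotonicity of the $q_s$, we have $M_t'\le-c/\sqrt H$ on $(\tau_t,H]$. Also $O_t\le2Lh_{t+1}\sqrt{h_t}$. The left side of (12) is nonnegative, so (13) gives

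$$\frac{u_t^2}{\sqrt H}\le CL^2\frac{h_{t+1}u_{t-1}}{\sqrt{h_t}}+C\delta u_t .$$

Let $R_0$ be a sufficiently large constant times $\delta\sqrt H$, and let $R_0\le R\le H$. While $u_{t-1}$ and $u_t$ both lie in $(R,2R]$,

$$h_{t+1}\ge\gamma\sqrt{h_t},\qquad\gamma=\frac{cR}{L^2\sqrt H}.$$

Thus $\log(\gamma^2/h_{t+1})\le\frac12\log(\gamma^2/h_t)$. After $O(\log L)$ such passes, each further one has length at least $\gamma^2/2$. At most $C\log L+CR/\gamma^2\le CL^4H/R$ indices therefore have $u_t\in(R,2R]$. Summing over dyadic scales,

$$\#\{t_0\le t\le T_1:u_t>R\}\le CL^4H/R.$$

At most $2nR_0+1$ indices have $u_t\le R_0$. Hence $T_1\le CL^4\sqrt{nH}<T_0$. It follows that $T=T_1$, and the upper bound in (ii) is proved.

For $2t_0\le t\le T$, the same count gives

$$u_t\le\max\{R_0,\ CL^4H/t\}\le CL^8H/t.$$

Since $\bar N_t\le2nu_t$, the upper bound in (iii) holds with $t_\varepsilon=2t_0$.

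### E.5 The lower bounds

If $T\ge T_0$, then (i) already holds. We may therefore assume $T<T_0$, which E.4 guarantees when $\alpha<3/4$.

**Step 1: steps shrink by at most a constant factor.** Let $t_1=\lceil\log_2L\rceil+1$. By (6), $\eta_{t_1}\ge c$ and $h_t\ge\kappa^2L^{-C}$ for $t\le t_1+2$.

Let $k$ be the first index $t\ge t_1$ with $h_{t+1}\le\delta^2$. Since $n\delta^2\ge L^8$, inequality (5) applies inductively for $t_1\le t\le k$. Together with Lemma 3.2(b) and (c), it gives, in this range,

$$h_{t+1}\ge ch_t,\qquad\ell_t\ge ch_t^{3/2},\qquad O_t\le C\ell_t,\qquad\int o^2d\mu_t\le C\sqrt{h_t}\,\ell_t. \tag{14}$$

In particular, $k<T$ and $h_k\asymp\delta^2$. By Lemma 3.2(d) and (13), both $\rho_k$ and $M_k(\tau_k)$ are at most $CL^2\delta$.

From now on, put $u_t=\tau_k-\tau_t$ and $U=u_{t_1}$. Then $\kappa^2L^{-C}\le U\le H$. By (14), there is a constant $C_1\ge1$ with $u_{t-1}\le C_1u_t$ for $t_1\le t<k$.

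**Step 2: few steps are comparable to the remaining time.** Apply (9) with $t=k-1$ and $\tau=\tau_k$, at depths $0$ and $z=L^2\delta$. Using (8),

$$\sum_{t_0\le s<k}\big[G_s(\tau_k,z)-G_s(\tau_k,0)\big]\le Cz.$$

For $u\ge z^2$, the inequality $e^x\ge1+x$ gives

$$\varphi_u(z-o)-\varphi_u(o)\ge\frac{zo}{u}\varphi_u(o)-z^2u^{-3/2}.$$

For $u<z^2$, the left side is at least $-u^{-1/2}$.

The function $f(u)=\min(u^{-1/2},z^2u^{-3/2})$ is decreasing, and $\mu_s$ has mass $u_s-u_{s+1}$. The negative terms therefore sum to at most $\int_0^\infty f=4z$. It follows that

$$\sum_{s:\,u_s\ge z^2}\frac1{u_s}\int o\,\varphi_{u_s}(o)\,\mu_s(do)\le C.$$

For $t_1\le s<k$, Lemma 3.2(b) puts $\mu_s$-mass at least $ch_s$ in $[\sqrt{h_s},2\sqrt{h_s}]$. On this interval $\varphi_{u_s}\ge c/\sqrt{u_s}$, because $u_s\ge ch_s$. Hence

$$\sum_{\substack{t_1\le s<k\\u_s\ge z^2}}(h_s/u_s)^{3/2}\le C. \tag{15}$$

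With $s$ ranging over $t_1,\dots,k$, define

$$Q(R)=\sum_{u_s\le R}\ell_s,\qquad m(R)=\max_{u_s\le R}\sqrt{h_s/R}.$$

Consider the $O(L)$ scales $R_i=2^{-i}U$ that are at least $\kappa\delta$. Note that $\kappa\delta\ge z^2$. Steps with $u_s<z^2$ have $h_s\le Cz^2$, so

$$m(R)^3\le\sum_{z^2\le u_s\le R}(h_s/u_s)^{3/2}(u_s/R)^{3/2}+C(z^2/R)^{3/2}.$$

Summing the geometric series and using (15) gives $\sum_im(R_i)^3\le C$. By Hölder's inequality,

$$\sum_im(R_i)\le CL^{2/3}. \tag{16}$$

**Step 3: a recursion across scales.** Let $\kappa\delta\le R\le cU$, with $c$ small, and set

$$I_R=\{t:R<u_t\le2C_1R\}.$$

The last index with $u_t>R$ has $u_t\le C_1R$, so $\sum_{t\in I_R}h_t\ge R$.

Fix $t\in I_R$. Since every $q_s(\tau_k)$ is nonnegative, $M_t(\tau_k)\le M_k(\tau_k)\le CL^2\delta$. Inequality (12) therefore yields

$$0.3\,Q(R)\le CL^2\delta R+O_t+\int_{\tau_t}^{\tau_k}[M_t(\tau)-M_t(\tau_k)]\,d\tau.$$

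Split $M_t=M_{t_1}+\sum_{t_1\le s<t}q_s$. The integral has three kinds of contribution.

- *The initial passes.* We have
$$M_{t_1}(\tau)=P(\tau,0)-\sum_{t_0\le s<t_1}G_s(\tau,0)-\sqrt{2(\tau-\tau_{t_1})/\pi}.$$
Here $\tau-\tau_{t_1}\ge U/2$ and $|\partial_\tau G_s|\le Ch_{s+1}(\tau-\tau_s)^{-3/2}$. Thus $|M_{t_1}'|\le C/\sqrt U$, and the contribution is at most $CR^2/\sqrt U$.

- *Distant steps,* with $u_{s+1}>4C_1R$. Then $\tau-\tau_{s+1}\ge cu_s$, and (11) bounds the contribution by $CR^2J_su_s^{-5/2}$.

- *Nearby steps.* All remaining $s$ have $u_s\le4C_1^2R$. By (11), each contributes at most $CJ_s/\sqrt{\tau_t-\tau_s}$.

Average over $t\in I_R$ with weights proportional to $h_t$. For a nearby step $s$,

$$\sum_{s<t\le k}\frac{h_t}{\sqrt{\tau_t-\tau_s}}\le2\sqrt{u_s}\le C\sqrt R,$$

so its averaged contribution is at most $CJ_s/\sqrt R$.

By (14), the average of $O_t$ is at most $CR^{-1/2}\sum_{t\in I_R}\sqrt{h_t}\,\ell_t$. Also by (14), $J_s\le C(\sqrt{h_s}\,\ell_s+\sqrt{h_{s+1}}\,\ell_{s+1})$. Altogether,

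$$\frac{Q(R)}{R^2}\le\frac{L^C}\kappa+C\sum_{s=t_1}^k\frac{\sqrt{h_s}\,\ell_s}{(R+u_s)^{5/2}}.$$

Take $R=R_i$. Group together the steps with $u_s\le2R_i$, and group the others by dyadic scale. With $\psi_i=Q(R_i)/R_i^2$, we obtain

$$\psi_i\le\frac{L^C}\kappa+C\sum_{j<i}m(R_j)\psi_j. \tag{17}$$

This also holds for the boundedly many scales above $cU$. Indeed, integrating (9) and using (8) gives $Q(U)\le CL^5\kappa U\le L^CU^2/\kappa$.

The discrete Gronwall inequality applied to (17), together with (16), gives $\psi_i\le e^{CL^{2/3}}/\kappa$. By (14) and the monotonicity of $Q$,

$$\sum_{\substack{t_1\le s\le k\\u_s\le R}}h_s^{3/2}\le e^{CL^{2/3}}\frac{R^2}\kappa\qquad(\kappa\delta\le R\le U).$$

**Step 4: counting passes.** For $\kappa\delta\le R\le cU$, Hölder's inequality gives

$$|I_R|\ge\frac{\big(\sum_{t\in I_R}h_t\big)^3}{\big(\sum_{t\in I_R}h_t^{3/2}\big)^2}\ge e^{-CL^{2/3}}\frac{\kappa^2}R.$$

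Taking $R=\kappa\delta$, we obtain

$$T\ge n^{-o(1)}\frac\kappa\delta\ge n^{-o(1)}\min\{\kappa\sqrt n,\ \kappa/H\}.$$

Since $H\le n^{\varepsilon/2}\kappa^2$, this proves (i) and the lower bound in (ii).

Finally, let $\alpha<3/4$ and $1\le t\le n^{-\varepsilon}p/\sqrt n$. Then $R=n^{-\varepsilon/2}\kappa^2/t$ lies in $[\kappa\delta,cU]$, and $|I_R|>t$. Some index $s>t$ therefore has $u_s>R$. Consequently,

$$\bar N_t\ge\frac{nR}2\ge n^{-\varepsilon}\frac{p^2}{nt},$$

which completes the proof of (iii). ∎
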